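# Eigenvalue Gaps Vanish for Almost Every $C^{d-2}$ Metric: High-Frequency Limits and Filter Discriminability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the gaps between consecutive Laplace–Beltrami eigenvalues of a closed $d$-dimensional manifold. Convergence bounds for geometric graph filters and neural networks sort these eigenvalues into finitely many separated groups. The number of groups is finite at every separation threshold only if the gaps tend to zero. That property has been attributed to Weyl's law when $d\ge3$, but it fails on spheres and square tori. We prove that it is nevertheless typical. For every $d\ge3$ and in every smooth conformal class, the gaps tend to zero at a polynomial rate for almost every metric of class $C^{d-2}$. For any $s<d-1$, they can also be made to vanish by a local perturbation that is small in $C^s$. Nothing is assumed about the geodesic flow, so negatively curved manifolds are included. Earlier bounds for typical metrics allowed gaps of size almost $\sqrt\lambda$. We also count the eigenvalues in short bands and derive the resulting limits on filter discriminability.

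## I. Introduction

Filters and neural networks on a graph sampled from a manifold approximate filters and neural networks on the manifold itself. A manifold filter acts through the eigenvalues $\lambda_k$ of the Laplace–Beltrami (LB) operator. Its ability to tell two modes apart therefore depends on how these eigenvalues are spaced.

Wang, Ruiz and Ribeiro [1], [2] build their approximation and stability theory on this observation. They group eigenvalues that lie within a threshold $\alpha$ of each other, and obtain error bounds that grow with the number of groups. To make this number finite, [1, Lemma 1] asserts that Weyl's law gives
$$\lambda_{k+1}-\lambda_k\longrightarrow0\qquad\text{when } d\ge3. \tag{1}$$
The same assertion explains why high frequencies cannot be discriminated.

Weyl's law, however, controls only the average gap, and (1) is false in general. The unit sphere has eigenvalues $j(j+d-1)$, whose gaps diverge. The eigenvalues of $\mathbb R^d/\mathbb Z^d$ lie in $4\pi^2\mathbb Z$. The question is whether such manifolds are exceptional. Answering it through the wave trace would require control of waves of frequency $\omega$ for times longer than $\omega$. In negative curvature the classical methods reach times of order $\log\omega$.

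**Contributions.** We prove the following on every closed connected manifold of dimension $d\ge3$.

1. In every smooth conformal class, (1) holds with a polynomial rate for almost every $C^{d-2}$ metric. For $d\ge4$ this extends to $C^s$ for all $s<d-3/2$ (Theorem 1).
2. For $s<d-1$, any smooth metric can be made to satisfy (1) by a $C^s$-small change inside an arbitrarily small ball (Theorem 2).
3. For almost every $C^s$ metric, Weyl's law holds in every sufficiently high band of polynomially short length. Bands of any fixed width are covered when $s<d-2$ (Theorem 3).

The condition $d\ge3$ is necessary for (1), since $\lambda_k$ grows linearly on a surface. All three results also hold when the manifold is fixed and smooth and the sampling density varies instead. We do not prove (1) for typical $C^\infty$ metrics.

**Related Works.** The sharp Weyl law [3] gives $\lambda_{k+1}-\lambda_k=O(\sqrt{\lambda_k})$. This improves to $o(\sqrt{\lambda_k})$ when closed geodesics have measure zero [4], and to $O(\sqrt{\lambda_k}/\log\lambda_k)$ in nonpositive curvature [5]. The closest result for typical metrics is that of Canzani and Galkowski [6]. It yields $O(\sqrt{\lambda_k}/(\log\lambda_k)^c)$ for a predominant set of metrics of high finite regularity. All of these bounds diverge.

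Property (1) is known for special geometries, such as irrational flat tori with $d\ge5$ [7]. Gaussian conformal metrics were studied in [8]. Spectral statistics of randomly perturbed chaotic systems in logarithmically short windows were studied in [9].

Our proofs borrow several ideas. Adding up the sensitivities of an eigenvalue to local parameters comes from density-of-states estimates [10], [11]. Proposition 2 resembles the bound on block sensitivity by degree [12]. Proposition 1 uses a beam quasimode in the spirit of [13], at the scales known for rough coefficients [14]. Theorem 3 uses coefficient smoothing as in [15], an iterated Caccioppoli inequality as in [16], and a variant of size-bias concentration [17].

**Organization.** Section II defines the operators and the meaning of "almost every." Section III gives the two propositions behind the gap bounds. Section IV states the theorems and their consequence for filters. Section V discusses them and Section VI concludes. Proofs are in the Appendix.

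## II. Preliminary Definitions

### A. Manifold Operators and Manifold Filters

Let $(\mathcal M,g)$ be a smooth closed connected Riemannian manifold of dimension $d\ge2$, with volume element $dv$. Fix $m\in\mathbb R$. For a continuous function $u$, let $\mathcal L_u$ be the self-adjoint operator associated with the form
$$\mathcal E_u(f)=\int e^{(m-2)u}|\nabla f|^2\,dv\qquad\text{on }L^2(\mu_u),\quad d\mu_u=e^{mu}dv.$$
Two values of $m$ are of interest.

**Varying metric.** If $m=d$, then $\mathcal L_u$ is the LB operator of $e^{2u}g$.

**Varying density.** If $m=-2$ and $p=e^{-2u}$, then $\mathcal L_u=-p^{-1}\operatorname{div}(p^2\nabla\,\cdot)$. Up to a constant factor, this is the limit of the unnormalized Laplacians of geometric graphs sampled with density proportional to $p$ [18].

Write $0=\lambda_0<\lambda_1\le\cdots$ for the eigenvalues and put $\ell_k=\frac12\log\lambda_k$. Let $\Lambda=(|m|+|m-2|)/2\ge1$. For $k\ge1$ and constant $c$, the min-max principle gives
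$$|\ell_k(u)-\ell_k(\tilde u)|\le\Lambda\|u-\tilde u\|_\infty,\qquad \ell_k(u+c)=\ell_k(u)-c. \tag{2}$$
We set $V_u=\int e^{du}dv$ and let $c_d$ be $(2\pi)^{-d}$ times the volume of the unit ball.

A manifold filter with frequency response $\hat h$ multiplies the $k$th mode by $\hat h(\lambda_k)$.

**Definition 1** ([1]). A partition of the spectrum is *$\alpha$-separated* if eigenvalues in different groups differ by more than $\alpha$. We write $N(\alpha)$ for the number of groups in the finest such partition. A filter is an *$\alpha$-frequency difference threshold ($\alpha$-FDT) filter* with tolerance $\gamma$ if its response varies by at most $\gamma$ on each group.

Thus $N(\alpha)$ is finite for all $\alpha>0$ exactly when the gaps tend to zero.

### B. Typical Geometries

We use the standard notion of prevalence [19].

**Definition 2.** A Borel property holds for *almost every* $u\in C^s(\mathcal M)$ if there is a random function $\Gamma$, with tight law on $C^s$, such that for every $u_0\in C^s$ the function $u_0+\Gamma$ has the property almost surely.

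Prevalent sets are dense, and countable intersections of them are prevalent [19]. Our $\Gamma$ is the Matérn field
$$\Gamma_\sigma=\sum_{k\ge0}(1+\lambda_k(0))^{-\sigma/2-d/4}\,\zeta_k\,\phi_k,$$
where the $\phi_k$ are orthonormal eigenfunctions of $\mathcal L_0$ and the $\zeta_k$ are independent standard Gaussians. Almost surely $\Gamma_\sigma\in C^{s'}$ for all $s'<\sigma$, so its law is tight on $C^s$ whenever $\sigma>s$.

**Conventions.** Throughout, $\omega$ is a large frequency. Constants and $o(1)$ terms may depend on $\mathcal M$, $g$, $m$, the fixed exponents and a norm bound $K$. They are uniform in everything else. A quantity is *negligible* if it is $O(\omega^{-A})$ for every $A$.

## III. Local Perturbations and Eigenvalue Crossings

### A. Cells

For small $r$, take a maximal $r/2$-separated set $x_1,\dots,x_n$ in $\mathcal M$, so that $n\le Cr^{-d}$. Let $b(t)=\exp(-1/(1-t^2))$ for $|t|<1$, and $b(t)=0$ otherwise. Divide the functions $b(\operatorname{dist}(\cdot,x_i)/r)$ by their sum. This gives a partition of unity $\chi_1,\dots,\chi_n$ with bounded overlap. For $j\ge1$ and $0<\varepsilon<1$,
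$$|\nabla^j\chi_i|\le C_{j,\varepsilon}\,r^{-j}\chi_i^{1-\varepsilon}. \tag{3}$$
The field $\Gamma_\sigma$ contains an independent variable for each cell.

**Lemma 1.** *There is $c>0$, independent of $r$, such that with $a=cr^\sigma$ one can write, on an enlarged probability space,*
$$u_0+\Gamma_\sigma=u'+a\sum_{i=1}^n\xi_i\chi_i, \tag{4}$$
*where $\xi$ is a standard Gaussian vector independent of $u'$.*

*Proof.* See Appendix A. ∎

### B. Crossings Produced by Thin Tubes

A small change of $u$ on a single thin tube can move an eigenvalue to any prescribed high frequency. This is so whatever the geometry is away from the tube.

Fix a relatively compact chart $(z,y)\in\mathbb R\times\mathbb R^{d-1}$ in which $g=dz^2+g^\perp_{ab}(z,y)\,dy^ady^b$. Normal coordinates about a piece of hypersurface have this form.

**Proposition 1.** *Fix $K$, $\beta\in[1,2]$ and $\varrho$ with $\frac{2-\beta}{2+\beta}<\varrho<\frac2{2+\beta}$. Put*
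$$w=\omega^{-2/(2+\beta)},\qquad r=\omega^{-\varrho},\qquad L=\frac{\omega w^2}{\log^3\omega},\qquad t_0=w^\beta\log^4\omega.$$
*Let $\omega$ be large, let $D$ be a cube in the chart with side at least $(\log\omega)^{-5/2}$, and let $\|u'\|_{C^\beta(D)}\le K$. There are disjoint index sets $T_1,\dots,T_q$, depending on $u'$, such that*
$$|T_j|\le CL/r,\qquad t_0/q\le\omega^{-1}r^{d-1}(\log\omega)^C, \tag{5}$$
*the functions $v_j=\sum_{i\in T_j}\chi_i$ are supported in $D$, and the following holds. Suppose $u\in C(\mathcal M)$ satisfies*
$$\|u\|_{C^\beta(D)}\le K,\qquad |u-u'|+r|\nabla(u-u')|\le r^\beta\ \text{ on }D. \tag{6}$$
*Then for every $\nu\in[\omega,2\omega]$ and every $j$, there are $|t|\le t_0$ and $k\ge1$ with*
$$|\ell_k(u+tv_j)-\log\nu|\le\omega^{-2d}.$$

*Proof.* See Appendix B. ∎

### C. From Crossings to Small Gaps

One tube shows only that the spectrum comes within $O(t_0)$ of $\log\nu$. By (2), however, an eigenvalue has a bounded total sensitivity, which the $q$ tubes must share. The next inequality turns this into a gain by a factor of $q$.

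**Proposition 2.** *Let $\xi$ be standard Gaussian in $\mathbb R^n$, and let $Y:\mathbb R^n\to[0,1]$ be $A$-Lipschitz for the $\ell^\infty$ norm. Let $T_1,\dots,T_q$ be disjoint index sets, and let $t_1>0$ satisfy $t_1^2|T_j|\le1$ for all $j$. Suppose that for every $x$ in a Borel set $\mathcal B$ and every $j$, there is $|t|\le t_1$ with $Y(x+t\mathbf 1_{T_j})=0$. Then for every integer $p\ge2$,*
$$\mathbb E\,Y(\xi)^p\le2\,\mathbb P(\xi\notin\mathcal B)+2q\,e^{p^2/2}\left(\frac{4pAt_1}{q}\right)^p.$$

*Proof.* See Appendix C. ∎

## IV. Eigenvalue Gap Convergence

### A. Almost Every Geometry

**Theorem 1** (Gaps of typical manifolds). *Let $s\ge1$, $\beta=\min(s,2)$ and*
$$\theta_1(s)=\frac{(d-1)(2+3\beta)}{(2+\beta)(2s+1)}.$$
*For almost every $u\in C^s(\mathcal M)$, the eigenvalues of $\mathcal L_u$ satisfy*
$$\lambda_{k+1}-\lambda_k=O\big(\lambda_k^{(1-\theta)/2}\big) \tag{7}$$
*for every $\theta<\theta_1(s)$. In particular, if $d\ge3$, the gaps tend to zero for almost every $u\in C^{d-2}(\mathcal M)$.*

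*Proof.* See Appendix D. ∎

The gaps vanish as soon as $\theta_1(s)>1$. For $s\ge2$ we have $\theta_1(s)=(d-1)/(s+\frac12)$, and for $1\le s\le2$ we have $\theta_1(s)\ge2(d-1)/5$. Hence for $d\ge4$ the condition is $s<d-3/2$. For $d=3$ it is $s<(1+\sqrt{17})/4$, and $\theta_1(1)=10/9$. For larger $s$, the bound (7) still improves on $\sqrt{\lambda_k}$ by a power.

### B. Perturbations Inside a Small Ball

More regularity is available if the perturbation is aligned with the geodesics of a given metric.

**Theorem 2** (Closing the gaps locally). *Let $u_0$ be smooth and let $U\subset\mathcal M$ be open and nonempty. Let $s\ge1$ and*
$$\theta<\frac{d-1}{\max(s,\,1+s/2)}.$$
*There are functions $u$ satisfying (7) such that $u-u_0$ is supported in $U$, smooth outside one point, and arbitrarily small in $C^s$. If $d\ge3$ and $s<d-1$, one can take $\theta>1$.*

*Proof.* See Appendix D. ∎

Negative curvature is preserved by $C^2$-small perturbations. Every closed negatively curved manifold with $d\ge4$ therefore carries negatively curved metrics whose eigenvalue gaps tend to zero.

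### C. Eigenvalues in Short Bands

In somewhat longer bands we obtain the asymptotic number of eigenvalues.

**Theorem 3** (Weyl's law in short bands). *Let $s>0$. For almost every $u\in C^s(\mathcal M)$ and every $\theta<(d-1)/(s+1)$,*
$$\#\{k:\lambda<\lambda_k\le\lambda+\alpha\}=(1+o(1))\,c_dV_u\big((\lambda+\alpha)^{d/2}-\lambda^{d/2}\big)$$
*as $\lambda\to\infty$, uniformly for $\lambda^{(1-\theta)/2}\le\alpha\le\lambda$.*

*Proof.* See Appendix E. ∎

This also gives (1) almost everywhere for $0<s<1$. As $s\to0$, the exponent of the shortest admissible band approaches that of the mean spacing $\lambda^{1-d/2}$.

### D. From Gaps to Discriminability

**Corollary 1.** *Suppose (7) holds with $\theta>1$, as it does for almost every $u\in C^{d-2}$ when $d\ge3$. There is $C=C(u,\theta)$ such that, for $0<\alpha\le1$:*

1. *$N(\alpha)\le C\alpha^{-(\theta+1)/(\theta-1)}$.*
2. *An $\alpha$-FDT filter with tolerance $\gamma$ is within $\gamma$ of a constant on all eigenvalues above $C\alpha^{-2/(\theta-1)}$.*
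3. *If $\hat h$ is Lipschitz and $\hat h(\lambda_k)\notin(\frac13,\frac23)$ for all $k$, then $\{k:\hat h(\lambda_k)\ge\frac23\}$ is finite or cofinite.*

*Proof.* By (7), a gap longer than $\alpha$ must start below $C\alpha^{-2/(\theta-1)}$. Such gaps are disjoint intervals, which gives the first two claims. The third holds because $\hat h(\lambda_{k+1})-\hat h(\lambda_k)\to0$. ∎

## V. Discussions

**Typical vs. symmetric manifolds.** On the unit sphere, a response with Lipschitz constant $1/d$ can pass any prescribed set of eigenspaces and reject the others. On a typical manifold, Corollary 1 rules out every such selection that is neither finite nor cofinite. The loss of high-frequency discriminability described in [1] is thus a property of typical geometries. When $s<d-2$, Theorem 3 measures it: a band of fixed width $\alpha$ at height $\lambda$ contains about $\frac d2c_dV_u\,\alpha\lambda^{d/2-1}$ modes.

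**Metrics vs. sampling densities.** With $m=-2$, the theorems apply to any fixed smooth submanifold of Euclidean space, including the sphere. For $d\ge3$ and almost every $C^{d-2}$ log-density, the limit operator of the geometric graphs has vanishing gaps. This is a statement about the limit spectrum. It does not say how many samples are needed to resolve a given eigenvalue.

**Regularity vs. resolution.** A tube of unit length needs amplitude about $1/\omega$ to force a crossing. A $C^s$ bound then requires its width to be at least $\omega^{-1/s}$, so about $\omega^{(d-1)/s}$ disjoint tubes fit. Our argument needs more than $\omega$ tubes to reach (1), which explains the threshold $s<d-1$. We do not claim that this threshold is necessary.

## VI. Conclusions

The vanishing of eigenvalue gaps does not follow from Weyl's law. We have shown that in every dimension $d\ge3$ it holds, with a polynomial rate, for almost every conformal metric or sampling density of class $C^{d-2}$. The proof follows waves only for short times and compares the effects of many disjoint local perturbations. On these geometries, separated partitions of the spectrum are finite, and Lipschitz filters cannot separate neighboring high-frequency modes.

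## Appendix

### A. Proof of Lemma 1

Bounded overlap and (3) give $\|\sum_ic_i\chi_i\|_{H^t}\le Cr^{d/2-t}|c|_2$ for integers $t\ge0$. By interpolation this holds for all $t\ge0$. So if the constant in $a$ is small, the map $\mathsf Tc=a\sum_ic_i\chi_i$ is a contraction from $\mathbb R^n$ to $H^{\sigma+d/2}$.

Identify $H^{\sigma+d/2}$ with $\ell^2$ through the orthonormal basis $(1+\lambda_k(0))^{-\sigma/2-d/4}\phi_k$. Let $\xi'$ be an independent standard Gaussian vector, and set
$$\xi=\mathsf T^*\zeta+(I-\mathsf T^*\mathsf T)^{1/2}\xi'.$$
Then $\xi$ has covariance $I$, and the cross-covariance of $\zeta-\mathsf T\xi$ with $\xi$ is $\mathsf T-\mathsf T=0$. These variables are jointly Gaussian. Hence $u'=u_0+\Gamma_\sigma-\mathsf T\xi$ is independent of $\xi$. ∎

### B. Proof of Proposition 1

Put $M=w^{\beta-2}\ge1$. Since $w^{2+\beta}=\omega^{-2}$, the assumptions give
$$w=o(r),\qquad r=o(L),\qquad L\le\log^{-3}\omega,\qquad ML^2=\log^{-6}\omega. \tag{8}$$

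**Step 1: Rays.** Let $u$ satisfy (6), which allows $u=u'$. Mollify $u$ in coordinates at scale $w$ with an even kernel. Away from $\partial D$, the result $\bar u$ satisfies
$$|u-\bar u|\le Cw^\beta,\qquad|\nabla\bar u|\le C,\qquad|\nabla^2\bar u|\le CM.$$
For small $\eta\in\mathbb R^{d-1}$ define
$$H(z,y,\eta)=-\big(e^{2\bar u}-\eta\cdot(g^\perp)^{-1}\eta\big)^{1/2}.$$
Its second derivatives taken purely in $(z,y)$ are $O(M)$. All its other derivatives of order at most two are $O(1)$.

The *ray* of $u$ from $(z_0,y_0)$ is the solution, on $|z-z_0|\le L$, of
$$\dot y=\partial_\eta H,\qquad\dot\eta=-\partial_yH,\qquad y(z_0)=y_0,\quad\eta(z_0)=0.$$
We start rays in the middle half of $D$. They remain well inside $D$, and $\eta=O(L)$ along them.

Compare a ray of $u$ with a ray of $u'$ having the same $z_0$. Let $\delta y$ and $\delta\eta$ be their differences, and let $\|\cdot\|$ be the supremum over $z$. By (6),
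$$\|\delta\eta\|\le CL\big(M\|\delta y\|+\|\delta\eta\|+r^{\beta-1}\big),\qquad\|\delta y-\delta y(z_0)\|\le CL\big(\|\delta y\|+\|\delta\eta\|+r^\beta\big).$$
By (8), $L^2=o(w^{2-\beta})=o(r^{2-\beta})$. Substituting the first inequality into the second therefore gives
$$\|\delta y-\delta y(z_0)\|\le o(1)\,|\delta y(z_0)|+o(r). \tag{9}$$

**Step 2: Tubes.** Start rays of $u'$ at the points of $4L\mathbb Z\times C_1r\mathbb Z^{d-1}$ in the middle half of $D$. Their number satisfies $q\ge L^{-1}r^{1-d}(\log\omega)^{-3d}$. Their slopes are bounded, so by (8) and (9) their mutual distances are at least $cC_1r$.

Let $T_j$ consist of the indices $i$ for which $\operatorname{supp}\chi_i$ meets the $r$-neighborhood of the $j$th ray. For a large constant $C_1$ these sets are disjoint. They satisfy (5), because $t_0L=\omega^{-1}\log\omega$. Each $v_j$ is supported in $D$ and equals $1$ on the $r$-neighborhood of its ray.

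**Step 3: A quasimode in each tube.** Fix $u$, $j$ and $\nu$. Let $(y(z),\eta(z))$ be the ray of $u$ from the $j$th starting point. Define
$$S=S_0(z)+\eta(z)\cdot(y-y(z)),\qquad\dot S_0=\eta\cdot\dot y-H(z,y(z),\eta(z)),$$
$$\mathcal A=b\Big(\frac{z-z_0}L\Big)\,b\Big(\frac{|y-y(z)|}w\Big),\qquad\psi=\mathcal Ae^{i\nu S}.$$
By (9) and $w=o(r)$, we have $v_j=1$ on $\operatorname{supp}\psi$. On this support, Taylor's formula gives
$$\partial_zS=-H(z,y(z),\eta(z))+\dot\eta\cdot(y-y(z))=-H(z,y,\eta(z))+O(Mw^2).$$
Since $\partial_yS=\eta(z)$, it follows that $|\nabla S|^2-e^{2u}=O(w^\beta)$.

Differentiating the ray equations gives $\ddot y=O(1)$ and $\ddot\eta=O(M)$. As $Mw\le1$, we get $\nabla^2S=O(1)$. Also $\nabla\mathcal A=O(w^{-1})$ and $\nabla^2\mathcal A=O(w^{-2})$. Finally,
$$\langle\nabla S,\nabla\mathcal A\rangle=O(1/L)+\big((g^\perp)^{-1}\eta-\dot y\,\partial_zS\big)\cdot\partial_y\mathcal A=O(1/L),$$
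because the vector in parentheses vanishes on the ray and is $O(w)$ on the support.

In $D$ we have $\mathcal L_u=-e^{-2u}(\operatorname{div}\nabla+(m-2)\nabla u\cdot\nabla)$. The preceding bounds give
$$|(\mathcal L_u-\nu^2)\psi|\le C(\omega^2w^\beta+\omega/L+w^{-2})\le C\omega^2w^\beta\log^3\omega.$$
Moreover $|\psi|\ge c$ on a fixed fraction of its support. Hence, for large $\omega$,
$$\|(\mathcal L_u-\nu^2)\psi\|_{L^2(\mu_u)}<\nu^2t_0\,\|\psi\|_{L^2(\mu_u)}. \tag{10}$$

**Step 4: The crossing.** Put $\kappa=\omega^{-2d}$, $\tilde v=v_j+\kappa$ and $m'=(m-2)/2$. Let $Q_u(f)=\mathcal E_u(f)-\nu^2\int f^2d\mu_u$. An integration by parts gives
$$Q_{u+t\tilde v}(e^{-m't\tilde v}f)=Q_u(f)-\int W_tf^2\,d\mu_u,$$
$$W_t=\nu^2(e^{2t\tilde v}-1)+m't\,\mathcal L_u\tilde v-m'^2t^2e^{-2u}|\nabla\tilde v|^2.$$
No derivatives of $u$ are needed outside $D$, where $\tilde v$ is constant. By (3) with $\varepsilon$ small,
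$$|\mathcal L_u\tilde v|+e^{-2u}|\nabla\tilde v|^2\le C_\varepsilon r^{-2}\kappa^{-\varepsilon}\tilde v=o(\omega^2)\,\tilde v.$$
Thus $W_{t_0}\ge\nu^2t_0\tilde v$ and $W_{-t_0}\le-\nu^2t_0\tilde v$ everywhere.

The form $Q_u$ on $L^2(\tilde v\,\mu_u)$ defines the self-adjoint operator $\mathcal T=\tilde v^{-1}(\mathcal L_u-\nu^2)$, which has discrete spectrum. Comparing negative indices gives
$$\#\{k:\lambda_k(u+t_0\tilde v)<\nu^2\}\ \ge\ \#\{\text{eigenvalues of }\mathcal T\text{ below }\nu^2t_0\},$$
$$\#\{k:\lambda_k(u-t_0\tilde v)<\nu^2\}\ \le\ \#\{\text{eigenvalues of }\mathcal T\text{ below }-\nu^2t_0\}.$$
Since $\tilde v\ge1$ on $\operatorname{supp}\psi$, (10) shows that $\mathcal T$ has an eigenvalue in $(-\nu^2t_0,\nu^2t_0)$. The two counts on the left therefore differ. By continuity, $\lambda_k(u+t\tilde v)=\nu^2$ for some $k\ge1$ and $|t|\le t_0$. By (2), $\ell_k(u+tv_j)=\log\nu+t\kappa$. ∎

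### C. Proof of Proposition 2

Let $D_j$ denote the derivative in the direction $\mathbf 1_{T_j}$. The sets $T_j$ are disjoint, so almost everywhere
$$\sum_j|D_jY|\le\|\nabla Y\|_1\le A.$$
For $x\in\mathcal B$ and each $j$, integrating from a zero of $Y$ gives
$$Y(x)^p\le p\int_{-t_1}^{t_1}\big(Y^{p-1}|D_jY|\big)(x+t\mathbf 1_{T_j})\,dt.$$
Put $\Theta=\max_j\exp(t_1|\langle\xi,\mathbf 1_{T_j}\rangle|)$, so that $\mathbb E\,\Theta^p\le2qe^{p^2/2}$. For $F\ge0$ and $|t|\le t_1$, a Gaussian change of variables gives
$$\mathbb E\,F(\xi+t\mathbf 1_{T_j})=\mathbb E\big[F(\xi)\,e^{t\langle\xi,\mathbf 1_{T_j}\rangle-t^2|T_j|/2}\big]\le\mathbb E[F(\xi)\,\Theta].$$
Take expectations, average over $j$ and apply Hölder's inequality:
$$\mathbb EY^p\le\mathbb P(\xi\notin\mathcal B)+\frac{2pAt_1}{q}\,\|Y\|_p^{p-1}\|\Theta\|_p.$$
Hence either $\mathbb EY^p\le2\,\mathbb P(\xi\notin\mathcal B)$ or $\|Y\|_p\le4pAt_1\|\Theta\|_p/q$. ∎

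### D. Proof of Theorems 1 and 2

**Conditioning.** This reduction is used for Theorems 1 and 3. Let $u_0\in C^s$, $\sigma>s$ and $u=u_0+\Gamma_\sigma$. Apply (4) with $r=\omega^{-\varrho}$, and put $\mathcal B=\{x:\|x\|_\infty\le\log\omega\}$. The probability that $\xi\notin\mathcal B$ is negligible. For $\xi\in\mathcal B$,
$$\|u-u'\|_{C^s}\le Cr^{\sigma-s}\log\omega=o(1),\qquad|u-u'|+r|\nabla(u-u')|\le Cr^\sigma\log\omega. \tag{11}$$
Let $E_\omega$ be events determined by $u$. Suppose that, for each $K$, the probability of $E_\omega$ given $u'$ is negligible uniformly over $\|u'\|_{C^s}\le K$. Then $E_\omega\cap\{\|u\|_{C^s}\le K-1\}$ has negligible probability. By the Borel–Cantelli lemma and a union over integers $K$, almost surely only finitely many of the events $E_{2^j}$ occur.

**Proof of Theorem 1.** Fix $\theta<\theta_1(s)$. The number $\varrho_*=\theta_1(s)/(d-1)$ lies strictly inside the range allowed in Proposition 1. The upper bound amounts to $3\beta<4s$. The lower bound is trivial for $s\ge2$, and for $s<2$ it reads $2+3s>(2-s)(2s+1)$.

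Choose $\varrho<\varrho_*$ in that range with $(d-1)\varrho>\theta$. Then choose $\sigma>s$ such that
$$(2\sigma+1)\varrho<\frac{2+3\beta}{2+\beta}.$$
Condition on $u'$ and apply Proposition 1 in a fixed cube. After enlarging $K$, (11) gives (6) for all $\xi\in\mathcal B$. For $\nu\in[\omega,2\omega]$ set
$$Y(\xi)=\min\Big\{1,\ \big(\min_{k\ge1}|\ell_k(u)-\log\nu|-\omega^{-2d}\big)_+\Big\}. \tag{12}$$
By (2), $Y$ is $\Lambda a$-Lipschitz for the $\ell^\infty$ norm. With $t_1=t_0/a$,
$$t_1^2|T_j|\le C\omega^{-(2+3\beta)/(2+\beta)}\,r^{-2\sigma-1}\log^5\omega=o(1).$$
Proposition 1 supplies the zeros required in Proposition 2, which therefore applies with $At_1/q=\Lambda t_0/q$. By (5), this is at most $\omega^{-1-\theta-\varepsilon}$ for some $\varepsilon>0$. Since $q\le C\omega^d$, Markov's inequality gives
$$\mathbb P(Y>\omega^{-1-\theta})\le2\,\omega^{p(1+\theta)}\,\mathbb P(\xi\notin\mathcal B)+C_p\,\omega^{d-\varepsilon p}.$$
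As $p$ is arbitrary, this probability is negligible.

Take a union bound over values of $\log\nu$ in a grid of mesh $\omega^{-2d}$, and apply the conditioning argument. Almost surely, every large $\tau$ lies within $Ce^{-(1+\theta)\tau}$ of some $\ell_k$. Hence $\ell_{k+1}-\ell_k=O(\lambda_k^{-(1+\theta)/2})$, which is (7).

This holds for every $u_0\in C^s$, and property (7) is Borel by (2). Intersecting over a sequence $\theta\uparrow\theta_1(s)$ completes the proof. ∎

**Proof of Theorem 2.** Put $\beta=\min(s,2)$. Choose $\varrho$ in the range of Proposition 1 with
$$\frac\theta{d-1}<\varrho<\frac1{\max(s,1+s/2)}=\frac{2\beta}{(2+\beta)s}.$$
Then $t_0r^{-s}\le\omega^{-\varepsilon}$ for some $\varepsilon>0$ and all large $\omega$.

In a chart inside $U$, choose disjoint cubes $D_j$ of side $cj^{-2}$ that accumulate at a single point. For each $j\ge j_0$, apply Proposition 1 with $\omega=2^j$, $D=D_j$ and $u'=u_0$. Call the resulting functions $v_{jl}$. With independent standard Gaussians $\xi_{jl}$, define
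$$u=u_0+\sum_{j\ge j_0}u^{(j)},\qquad u^{(j)}=t_0(2^j)\sum_l\xi_{jl}\,v_{jl}.$$
We have $\|u^{(j)}\|_{C^s}\le C2^{-\varepsilon j}\max_l|\xi_{jl}|$, and the expectations of these bounds are summable. So the series converges in $C^s$ almost surely, and its norm tends to zero in probability as $j_0\to\infty$. Its sum is smooth outside the accumulation point.

Fix $j$ and condition on all the other scales. On $D_j$ we have $u=u_0+u^{(j)}$, so (6) holds whenever $\max_l|\xi_{jl}|\le\log\omega$. Apply Proposition 2 to (12), regarded as a function of $(\xi_{jl})_l$. Use singleton index sets, $t_1=1$ and $A=\Lambda t_0$. Again $At_1/q=\Lambda t_0/q$. The same union bound and the Borel–Cantelli lemma give (7) almost surely. ∎

### E. Proof of Theorem 3

Define
$$\mathcal N_u(\tau)=\#\{k\ge0:\lambda_k\le e^{2\tau}\},\qquad R_u(\tau)=\mathcal N_u(\tau)-c_dV_ue^{d\tau}.$$
Let $\mathcal N_u^\Omega$ be the corresponding count for the Dirichlet problem on $\Omega$. Fix $0<\varrho<1/(s+1)$ and put
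$$\rho=\omega^{-1/(s+1)},\qquad r=\omega^{-\varrho},\qquad B=(r\omega)^d\rho^s\log^4\omega.$$
Note that $\rho^s=1/(\rho\omega)\ge1/(r\omega)$.

We use the interior local Weyl law [3] in the following form. Consider the Laplacian of a compact manifold with a smooth measure, with Dirichlet conditions if there is a boundary. Suppose $x$ is the center of an interior coordinate unit ball on which the metric, its inverse and the log-density obey given $C^\infty$ bounds. Let $e(x,\nu)$ be the diagonal of the spectral projector onto $[0,\nu^2]$, as a density with respect to Riemannian volume. Then
$$|e(x,\nu)-c_d\nu^d|\le C(1+\nu)^{d-1}\qquad(\nu\ge0). \tag{13}$$
The constant depends only on the given bounds. Indeed, the proof uses only the short-time wave kernel at $x$, which the ball determines by finite propagation speed.

**Lemma 2.** *Let $\|u\|_{C^s}\le K$, let $\Omega$ be a ball of radius $2r$, and let $|\tau-\log\omega|\le3$. Then*
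$$\Big|\mathcal N_u^\Omega(\tau)-c_de^{d\tau}\int_\Omega e^{du}dv\Big|\le C(r\omega)^d\rho^s\log\omega.$$

*Proof.* Convolve $u$ in charts with a kernel having enough vanishing moments. This gives $\tilde u$ with $\|u-\tilde u\|_\infty\le C\rho^s$ and $|\nabla^j\tilde u|\le C_j\rho^{-j}$. By min-max, replacing $u$ by $\tilde u$ moves each Dirichlet value $\ell_k$ by $O(\rho^s)$. It also changes the volume by a relative $O(\rho^s)$. So it suffices to treat $\tilde u$ for $|\tau-\log\omega|\le4$.

Let $x$ be at distance $t\ge1/\omega$ from $\partial\Omega$. Rescale a ball of radius comparable to $\min(t,\rho)$ about $x$ and apply (13). The error at $x$ is at most $C\omega^{d-1}/\min(t,\rho)$.

If $t<1/\omega$, bound the spectral function by a constant times the Dirichlet heat kernel at time $\omega^{-2}$. That kernel is at most the heat kernel of $\mathcal M$. The latter is $O(\omega^d)$, by (13) applied at scale $1/\omega$.

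Integrating over $\Omega$ gives a total error of at most $C\omega^{d-1}(r^d/\rho+r^{d-1}\log\omega)$. ∎

Next we bound the effect of one cell on the remainder.

**Lemma 3.** *Suppose $u_1,u_2$ have $C^s$ norms at most $K$ and agree outside a ball of radius $r$. Then, for a suitable $C$, the integral*
$$\int_{|\tau-\log\omega|\le2}\big(|R_{u_1}(\tau)-R_{u_2}(\tau)|-CB\big)_+\,d\tau$$
*is negligible.*

*Proof.* Let $\Omega$ be the concentric ball of radius $2r$. Put $J=\lceil\log^2\omega\rceil$ and $\kappa=e^{-J}$. Fix $\tau$ and write
$$Q_i(f)=\mathcal E_{u_i}(f)-e^{2\tau}\!\int f^2d\mu_{u_i},\qquad\|f\|^2=\mathcal E_{u_1}(f)+e^{2\tau}\!\int f^2d\mu_{u_1}.$$
Let $\|f\|_E$ be this norm with the integrals restricted to $E$. The norm built from $u_2$ is equivalent. An eigenfunction for $u_1$ with eigenvalue $e^{2\ell}$, on $\mathcal M$ or on $\Omega$, satisfies $Q_1(f)=\tanh(\ell-\tau)\|f\|^2$.

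*Step 1: Passing to local solutions.* Let $f$ lie in the span of the eigenfunctions of $\mathcal L_{u_1}$ with $\ell\le\tau-\kappa$. Require $Q_1(f,\phi)=0$ for each Dirichlet eigenfunction $\phi$ on $\Omega$ with $\ell\le\tau+\kappa$.

On the closed span $V_+\subset H_0^1(\Omega)$ of the remaining Dirichlet eigenfunctions, $Q_1\ge\frac\kappa2\|\cdot\|^2$. So there is a unique $f_0\in V_+$ such that $F=f-f_0$ is $Q_1$-orthogonal to $V_+$. Then $F$ is $Q_1$-orthogonal to all of $H_0^1(\Omega)$, and
$$Q_1(F)=Q_1(f)-Q_1(f_0)\le-\tfrac\kappa2\big(\|f\|^2+\|f_0\|^2\big)\le-\tfrac\kappa4\|F\|^2.$$
The linear map $f\mapsto F$ is therefore injective. Its image has dimension at least $\mathcal N_{u_1}(\tau-\kappa)-\mathcal N_{u_1}^\Omega(\tau+\kappa)$.

*Step 2: Forcing decay.* For $0\le j\le J$, let $\Omega_j$ be the concentric ball of radius $2r-jr/J$. For $j\ge1$, let $\vartheta_j$ equal $1$ on $\Omega_j$ and $0$ outside $\Omega_{j-1}$, with $|\nabla\vartheta_j|\le J/r$. For $\phi\in H_0^1(\Omega)$ we have $Q_1(F,\vartheta_j\phi)=0$, so
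$$|Q_1(\vartheta_jF,\phi)|=\Big|\int e^{(m-2)u_1}\,\nabla\vartheta_j\cdot(F\nabla\phi-\phi\nabla F)\,dv\Big|\le\frac{C_0J}{r\omega}\|F\|_{\Omega_{j-1}}\|\phi\|.$$
Put $\eta=6C_0J/(r\omega)=o(1)$. Require each $\vartheta_jF$ to be orthogonal to the Dirichlet eigenfunctions with $|\ell-\tau|\le\eta$. By Lemma 2, the total number of these linear conditions is at most
$$CJ(r\omega)^d(\eta+\rho^s\log\omega)\le CB.$$
Obtain $\phi$ from $\vartheta_jF$ by multiplying each Dirichlet coefficient by $\operatorname{sign}(\ell-\tau)$. Then $\|\phi\|=\|\vartheta_jF\|$ and $Q_1(\vartheta_jF,\phi)\ge\frac\eta2\|\vartheta_jF\|^2$. It follows that
$$\|F\|_{\Omega_j}\le\|\vartheta_jF\|\le\tfrac13\|F\|_{\Omega_{j-1}},$$
and hence $\|F\|_{\Omega_J}\le3^{-J}\|F\|$.

*Step 3: Changing the coefficients.* Let $\phi$ lie in the span of the Dirichlet eigenfunctions for $u_2$ with $\ell\le\tau-\kappa$. The form $Q_2-Q_1$ involves only $\Omega_J$, and $Q_1(F,\phi)=0$. Therefore
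$$Q_2(\phi+F)=Q_2(\phi)+Q_1(F)+(Q_2-Q_1)(F,F+2\phi)\le(-c\kappa+C3^{-J})\big(\|\phi\|^2+\|F\|^2\big).$$
The coefficient on the right is negative for large $\omega$. So the two spaces have a direct sum, on which $Q_2$ is negative definite. This gives
$$\mathcal N_{u_2}(\tau)\ge\mathcal N_{u_2}^\Omega(\tau-\kappa)+\mathcal N_{u_1}(\tau-\kappa)-\mathcal N_{u_1}^\Omega(\tau+\kappa)-CB.$$
By Lemma 2,
$$R_{u_1}(\tau)-R_{u_2}(\tau)\le CB+\mathcal N_{u_1}(\tau)-\mathcal N_{u_1}(\tau-\kappa).$$
The last difference is nonnegative, and its integral over $\tau$ is $O(\kappa\omega^d)$, which is negligible. Exchanging $u_1$ and $u_2$ finishes the proof. ∎

**Lemma 4.** *Let $\xi_1,\dots,\xi_n$ be independent on a compact symmetric interval $I$, with an even density that is nonincreasing in $|x|$ and at most $1$. Let $G$ be Lipschitz and $Z$ continuous on $I^n$. Suppose that, for a constant $X_*>0$, almost everywhere*
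$$Z=\sum_i\partial_iG,\qquad\sum_i|\partial_iG|\le\Lambda(X_*+Z).$$
*Suppose also that changing one coordinate changes $G$ by at most $G_*$ and $Z$ by at most $Z_*$. Then for $0<y\le X_*$,*
$$\mathbb P\big(|Z|\ge3nG_*+y\big)\le2\exp\Big(-\frac{y^2}{8\Lambda Z_*X_*}\Big).$$

*Proof.* Write the density as an integral of indicators of intervals, over levels in $[0,1]$. This shows that the conditional mean of $\partial_iG$, given the other coordinates, has absolute value at most $G_*$.

Let $Z_i$ be $Z$ with $\xi_i$ replaced by $0$. For $|t|\le1/(4\Lambda Z_*)$,
$$|e^{tZ}-e^{tZ_i}|\le2|t|Z_*e^{tZ},\qquad e^{tZ_i}\le\tfrac32e^{tZ}.$$
Put $F(t)=\mathbb Ee^{tZ}$, so that $F'(t)=\sum_i\mathbb E[\partial_iG\,e^{tZ}]$. Replacing $Z$ by $Z_i$ in the $i$th exponential gives
$$|F'|\le\tfrac32nG_*F+2|t|\Lambda Z_*(X_*F+F').$$
Absorbing the last term and integrating, we obtain
$$\log F(t)\le3nG_*|t|+2\Lambda Z_*X_*t^2.$$
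Apply Markov's inequality with $t=\pm y/(4\Lambda Z_*X_*)$. ∎

**Conclusion of the proof.** Fix $0<\theta<(d-1)/(s+1)$. Choose $\varrho<1/(s+1)$, and then $\sigma>s$, such that
$$d\varrho+\frac s{s+1}>1+\theta,\qquad\sigma\varrho<\frac s{s+1}. \tag{14}$$
As in Appendix D, condition on $u'$ with $\|u'\|_{C^s}\le K$. Condition also on $\xi\in\mathcal B$. The coordinates are then independent truncated Gaussians, as Lemma 4 requires, and $\|u\|_{C^s}\le K+1$.

Put $\delta=\omega^{-1-\theta}$. For $\tau_0\in\delta\mathbb Z$ with $|\tau_0-\log\omega|\le3/2$, let $\varphi(\tau)=(1-|\tau-\tau_0|/\delta)_+$. Define
$$X=\sum_{k\ge1}\varphi(\ell_k),\qquad X_0=d\,c_dV_u\int\varphi(\tau)e^{d\tau}d\tau,$$
$$Z=X-X_0=-\int\varphi'R_u\,d\tau,\qquad G=\frac1a\int\varphi R_u\,d\tau.$$
The function $G$ is Lipschitz on $\mathcal B$, and almost everywhere
$$\partial_iG=-\frac1a\sum_{k\ge1}\varphi(\ell_k)\,\partial_i\ell_k-\frac{X_0}{V_u}\int\chi_ie^{du}dv.$$
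By (2), $\sum_i\partial_i\ell_k=-a$ and $\sum_i|\partial_i\ell_k|\le\Lambda a$. Therefore
$$\sum_i\partial_iG=Z,\qquad\sum_i|\partial_iG|\le\Lambda X+X_0\le\Lambda(Z+2X_0).$$
We may take $X_*=2\sup_{\mathcal B}X_0$, and both $X_*$ and $X_0$ are comparable to $\omega^d\delta$. We have $\|\varphi\|_1=\delta$, $\|\varphi'\|_1=2$ and $\|\varphi'\|_\infty=1/\delta$. So Lemma 3 allows $G_*=C\delta B/a$ and $Z_*=CB$. Hence
$$\frac{nG_*}{X_*}\le C\rho^sr^{-\sigma}\log^4\omega,\qquad\frac{Z_*}{X_*}\le Cr^d\rho^s\delta^{-1}\log^4\omega.$$
By (14), both ratios are bounded by a negative power of $\omega$. Lemma 4 with $y=X_*/\log\omega$ now gives
$$X=\big(1+O(1/\log\omega)\big)X_0$$
outside an event of negligible probability. There are polynomially many centers $\tau_0$. By a union bound and the conditioning argument, almost surely $X/X_0\to1$ along dyadic $\omega$, uniformly in $\tau_0$.

The functions $\varphi$ form a partition of unity near $[\log\omega,\log\omega+5/4]$. The indicator of any subinterval lies between two sums of them that differ by $O(1)$ terms. So Weyl's asymptotic formula holds uniformly on all subintervals of length at least $\delta\log\omega$.

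Returning to $\lambda=e^{2\tau}$ gives the assertion of Theorem 3 for every exponent smaller than $\theta$. Since $u_0\in C^s$ was arbitrary, intersecting over a sequence $\theta\uparrow(d-1)/(s+1)$ completes the proof. ∎
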